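# Provable Limits of Inverse Constrained Reinforcement Learning with Deterministic Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse Constrained Reinforcement Learning (ICRL) infers the cost functions under which an observed expert is optimal. For soft constraints, the existing sample complexity analysis requires a deterministic expert that no randomized safe policy outperforms. When the constraint is active, this can hold for only finitely many budgets. We study the natural relaxation in which the expert is the best *deterministic* safe policy. We show that this relaxation ends polynomial learnability, even with a generative model and randomly perturbed rewards.

With $S$ states, $A$ actions and a fixed discount factor, recovering all feasible costs to accuracy $\varepsilon$ takes $\exp\Theta(k\log(eSA/k))$ samples, where $k=\min\{S,1/\varepsilon\}$. Recovering only the minimal costs is harder: it takes $2^{\Theta(S)}$ samples at constant accuracy with two actions. Under the original requirement, both tasks take polynomially many samples. In each of our lower bounds, a single transition probability is unknown.

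## 1. Introduction

Safety constraints are often easier to demonstrate than to write down. ICRL therefore recovers them from an expert whose reward is known (Scobee & Sastry, 2020; Malik et al., 2021). Many constraints explain the same behavior, so Yue et al. (2025) proposed to recover a whole set of them. They define a general set of feasible costs and a minimal subset of it, and they give polynomial sample complexity bounds for the minimal set.

For soft constraints, their Assumption 4.3 requires the expert to be (i) optimal among all safe policies and (ii) deterministic. These conditions rarely hold together. By their Lemma 4.1, an optimal expert that gives up any reward for safety spends its budget exactly. The budget must then equal the cost of one of the $A^S$ deterministic policies. They list the relaxation of expert optimality as future work.

The natural relaxation keeps (ii) and compares the expert only with other deterministic policies. Such an expert exists whenever some deterministic policy is safe. It is also the standard model of an agent that must act predictably (Feinberg, 2000; Dolgov & Durfee, 2005).

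This paper determines the statistical cost of that relaxation. An exact reward tie can make the feasible set jump, which rules out worst-case bounds. We therefore use smoothed analysis, in which rewards are drawn independently from bounded densities. For a fixed discount factor, the sample complexities are as follows.

| Expert is optimal among | General feasible set | Minimal feasible set |
|---|---|---|
| all safe policies | polynomial | polynomial |
| deterministic safe policies | $(eSA/k)^{\Theta(k)}$, $k=\min\{S,1/\varepsilon\}$ | $2^{\Theta(S)}$ for $A=2$ and constant $\varepsilon$ |

The lower bounds apply to every exploration strategy. Uniform sampling attains them up to constants in the exponent. The second row also shows that minimality, which was introduced to control the combinatorial growth of the constraint space, turns a polynomial problem into an exponential one at constant accuracy.

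## 2. Related Work

**Feasible sets in Inverse Reinforcement Learning (IRL).** Metelli et al. (2021) and Lindner et al. (2022) studied the recovery of feasible reward sets. Metelli et al. (2023) proved nearly matching polynomial bounds in Hausdorff distance. They also showed that restricting the reward class can make the set discontinuous. Poiani et al. (2024) proved polynomial lower bounds for discounted problems with suboptimal experts. Our lower bounds are superpolynomial, and they survive random perturbation of the reward.

**Inverse Constrained Reinforcement Learning.** The closest work is Yue et al. (2025), whose definitions we adopt. Our polynomial baseline uses their parametrization of costs by advantages and shaping terms. We do not rely on their sample bounds. We know of no earlier sample complexity analysis for an expert that optimizes over deterministic policies only.

**Discrete optimization.** Optimizing over deterministic policies is NP-hard in constrained MDPs (Feinberg, 2000), although approximation schemes exist when the policy may use memory (McMahan, 2024). Bodur et al. (2022) describe the objectives that make a given integer solution optimal when the model is known.

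Three of our tools also come from discrete optimization:

- Separating a few heavy decisions from many light ones is the idea behind knapsack approximation schemes (Sahni, 1975; Bienstock, 2008).
- The smoothing model and the one-coordinate gap argument follow Beier & Vöcking (2006).
- Producing near ties by a second moment goes back to number partitioning (Karmarkar et al., 1986).

## 3. Preliminaries

**Constrained Markov Decision Process.** There are $S$ states, $A\ge2$ actions, a transition kernel $P$ and a discount factor $\gamma$. Rewards $r$ and costs $c$ take values in $[0,1]$. We write $H=1/(1-\gamma)$. The budget is $b\in(0,H/2]$, and $\beta=b/H$. The initial distribution satisfies $\mu_0(s)\ge\mu>0$ for all $s$. All policies are stationary.

**Value and advantage functions.** For a function $f$ on state-action pairs, let $V^{f,\pi}_P$, $Q^{f,\pi}_P$ and $A^{f,\pi}_P$ be its value, action-value and advantage functions. Let
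$$J^f_P(\pi)=\mu_0^\top V^{f,\pi}_P,\qquad d_P^\pi(s)=\sum_{t\ge0}\gamma^t\Pr(s_t=s).$$
Then $d^\pi_P(s)\ge\mu$ and $\sum_s d_P^\pi(s)=H$. A policy is *safe* for $c$ if $J_P^c(\pi)\le b$. We omit $P$ when it is clear, and we omit the superscript $\pi$ on $V$, $Q$ and $A$ when $\pi$ is the expert policy $\pi^E$.

We use two standard facts. The first is the performance difference identity (Kakade & Langford, 2002): for deterministic $\pi,\pi'$,
$$J^f(\pi')-J^f(\pi)=\sum_s d^{\pi'}(s)\,A^{f,\pi}(s,\pi'(s)).\tag{1}$$
The second is the simulation lemma. Write $\|P-P'\|=\max_{s,a}\|P(\cdot|s,a)-P'(\cdot|s,a)\|_1$. If $f$ takes values in $[0,1]$, then $|A^{f,\pi}|\le H$ and
$$\|P-P'\|\le \xi/H^2\ \Longrightarrow\ |J^f_P(\pi)-J^f_{P'}(\pi)|\le\xi,\quad \|A^{f,\pi}_P-A^{f,\pi}_{P'}\|_\infty\le2\xi.\tag{2}$$

**Assumption 3.1** (Smoothed Instance). An instance specifies $P,\mu_0,\gamma,b$ and a true cost $c^*$ for which some deterministic policy is safe. It also specifies, for each $(s,a)$, a density on $[0,1]$ bounded by $\phi$. The rewards are drawn independently from these densities. The expert $\pi^E$ maximizes $J^r$ among the deterministic policies that are safe for $c^*$.

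Since $\mu>0$, the expert is almost surely unique. The learner is given $r,\pi^E,\mu_0,\gamma$ and $b$, but not $P$ or $c^*$. It may adaptively query any pair $(s,a)$ and receive a sample from $P(\cdot|s,a)$.

## 4. Learning Feasible Constraints from a Deterministic Expert

This section defines the target sets and bounds their sensitivity to errors in the transition model. All proofs are in Appendix A.

### 4.1 Feasible Costs

A *switch* is a pair $(s,a)$ with $a\ne\pi^E(s)$. The *gain* of a policy is $G_P(\pi)=J_P^r(\pi)-J_P^r(\pi^E)$. Define
$$\mathcal B_P=\{\pi\text{ deterministic}:G_P(\pi)>0\},\qquad \mathcal I_P=\{(s,a):A^r_P(s,a)>0\}.$$
These are the policies that are better than the expert and the switches that improve on it.

**Definition 4.1.** The general feasible set $\mathcal F_P$ contains the costs $c\in[0,1]^{S\times A}$ for which $\pi^E$ is safe and optimal among deterministic safe policies. The minimal feasible set $\mathcal C_P$ contains the $c\in\mathcal F_P$ that minimize the size of $\mathcal Q_c=\{(s,a):A_P^c(s,a)>0\}$. The sets $\mathcal F^{\rm all}_P$ and $\mathcal C_P^{\rm all}$ are defined in the same way, with optimality among all safe policies.

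The last two sets are those of Yue et al. (2025, Definition 4.2).

**Lemma 4.2** (Feasible Cost Sets). *The sets $\mathcal F_P$ and $\mathcal C_P$ are nonempty, and*
$$\mathcal F_P=\{c\in[0,1]^{S\times A}:\ J^c(\pi^E)\le b,\ \ J^c(\pi)>b\ \text{ for all }\pi\in\mathcal B_P\},$$
$$\mathcal C_P=\{c\in\mathcal F_P:\ A^c\le0\text{ outside }\mathcal I_P\}.$$

**Definition 4.3** (Optimality Criterion). Let $\mathcal T$ be one of the four targets, and let $\operatorname{dist}$ be the Hausdorff distance induced by $\|\cdot\|_\infty$. An algorithm is $(\varepsilon,\delta,n)$-correct for $\mathcal T$ on a class of instances if, on each instance, it makes at most $n$ queries and returns a set $\widehat{\mathcal T}$ with
$$\Pr\big(\operatorname{dist}(\widehat{\mathcal T},\mathcal T_P)\le\varepsilon\big)\ge1-\delta .$$
The probability covers the reward, the samples and the algorithm's own randomness.

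Yue et al. (2025, Definition 4.9) instead compare cost Q-functions at initial states. Here every state is initial, and every policy $\pi$ satisfies
$$\tfrac12\|c-c'\|_\infty\le\|Q_P^{c,\pi}-Q_P^{c',\pi}\|_\infty\le H\|c-c'\|_\infty .$$
Our results therefore hold for their criterion, taken over all initial states and actions, after changing $\varepsilon$ by a factor of $2$ or $H$.

### 4.2 Error Propagation

The set $\mathcal F_P$ has one inequality for each better policy, and a small error in $P$ can add or remove many of them. The following gap measures how small the error must be.

**Definition 4.4** (Gap of Order $k$). A *$k$-face* is specified by:

- a set $K$ of at most $k$ states;
- an action at each state of $K$, at least one of which is a switch;
- a sublevel set $L=\{s:d_P^{\pi^E}(s)\le x\}$, which may be empty.

The face consists of the deterministic policies that take the specified actions on $K$ and follow $\pi^E$ outside $K\cup L$. The gap of order $k$ is
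$$\Delta_k=\min_{k\text{-faces }\Phi}\ \Big|\max_{\pi\in\Phi}G_P(\pi)\Big|.$$

For $1\le k\le S$, there are at most $N_k=(S+1)(eSA/k)^k$ such faces. Let $m_P(\pi)=\sum_{s:\pi(s)\ne\pi^E(s)}d_P^\pi(s)$ be the occupancy that $\pi$ places on switches.

**Lemma 4.5** (Cheap Improvement). *Let $\alpha\in(0,1]$ and $k=\min\{S,\lfloor10H^2/\alpha\rfloor\}$. Let $\pi\neq\pi^E$ be deterministic with $-\Delta_k<G(\pi)<\Delta_k/2$. Then some deterministic $\pi'$ satisfies*
$$G(\pi')\ge G(\pi)+\frac{\mu\Delta_k}{2H},\qquad |J^c(\pi')-J^c(\pi)|\le\alpha\, m(\pi)\ \text{ for every cost }c.$$

Intuitively, exponentially many policies may nearly tie with the expert. Each of them has a clearly better neighbor that imposes almost the same inequality on costs. The learner therefore need not resolve these ties.

For accuracy $\varepsilon\in(0,1]$, assign an order to each target:
$$k(\mathcal F^{\rm all})=k(\mathcal C^{\rm all})=1,\qquad k(\mathcal F)=\min\{S,\lfloor60H^2/\varepsilon\rfloor\},\qquad k(\mathcal C)=S.\tag{3}$$

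**Lemma 4.6** (Error Propagation). *Let $k=k(\mathcal T)$. Suppose that $\|P-\widehat P\|\le\xi/H^2$, where*
$$0<\xi\le\frac{\varepsilon\min\{\mu,b\}\min\{\Delta_k,1\}}{100H^3}.$$
*Then $\operatorname{dist}(\mathcal T_P,\mathcal T_{\widehat P})\le\varepsilon$, where both sets use the same $r$ and $\pi^E$.*

**Lemma 4.7** (Smoothed Gap). *Under Assumption 3.1, for each $1\le k\le S$, with probability at least $1-\delta/2$,*
$$\Delta_k\ge\frac{\delta^2\mu}{32\,\phi\, SA\,N_k}.$$

## 5. Sample Complexity of ICRL with Deterministic Experts

### 5.1 Upper Bounds via Uniform Sampling

Uniform sampling queries every pair equally often, forms the empirical kernel $\widehat P$, and returns $\mathcal T_{\widehat P}$.

**Theorem 5.1** (Sample Complexity of Uniform Sampling). *For each target $\mathcal T$, with $k=k(\mathcal T)$ as in (3), uniform sampling is $(\varepsilon,\delta,n)$-correct for*
$$n=O\!\left(\frac{S^6A^3H^{10}\phi^2\log(2SA/\delta)}{\varepsilon^2\delta^4\mu^2\min\{\mu,b\}^2}\left(\frac{eSA}{k}\right)^{2k}\right).$$

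In particular, $\mathcal F^{\rm all}$ and $\mathcal C^{\rm all}$ need only polynomially many samples. The generative model is inessential here, because a one-step episode with a uniformly random action reaches each pair with probability at least $\mu/A$.

### 5.2 A Lower Bound via Many Near Ties

**Theorem 5.2** (Lower Bound for the General Set). *Let $\gamma\in[1/2,1)$, $b=H/2$ and $\delta\le10^{-3}$. Let $k$ be an integer with $1\le k\le\min\{1/(250\varepsilon),(S-3)/2\}$. Any algorithm that is $(\varepsilon,\delta,n)$-correct for $\mathcal F$ on all instances with $\phi=10$ and $\mu=1/(4S)$ has*
$$n>\frac1{15}\left(\Big\lfloor\frac{S-3}{2k}\Big\rfloor(A-1)\right)^{2k}.$$
*The same bound holds for $\mathcal C$.*

In the hard instances, actions do not affect transitions. One large loss can be offset by $\Theta(k)$ small gains in very many ways. Each way ties with the expert at some value of the unknown probability. At that value, the feasible set jumps by $\Omega(1/k)$.

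### 5.3 A Lower Bound via Error-Correcting Codes

The upper bound for $\mathcal F$ repairs a cost by raising it slightly on every switch. Minimality forbids this repair on switches that do not improve the reward. The next theorem shows that no other method avoids the resulting blow-up.

**Theorem 5.3** (Lower Bound for the Minimal Set). *There are absolute constants $\varepsilon_0,\delta_0>0$ such that the following holds for all sufficiently large $S$. Let $A=2$, $\gamma=1/2$ and $b=1$. Any algorithm that is $(\varepsilon_0,\delta_0,n)$-correct for $\mathcal C$ on all instances with $\phi=S^6$ and $\mu=S^{-3}$ has $n\ge2^{S/20}$.*

Here non-improving switches route probability mass so that the relevant near ties form an error-correcting code. Resolving any one of these ties differently moves the minimal set by a constant.

**Corollary 5.4.** *Let $n^*(\mathcal T)$ be the least $n$ for which a correct algorithm exists, and let $S$ be sufficiently large.*

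1. *Fix $\gamma\in[1/2,1)$ and $\delta=10^{-3}$. On the class of Theorem 5.2, for $A^{-S}\le\varepsilon\le1/250$,*
$$\log n^*(\mathcal F)=\Theta\!\Big(k\log\frac{eSA}{k}\Big),\qquad k=\min\{S,1/\varepsilon\}.$$
2. *On the class of Theorem 5.3, at $(\varepsilon_0,\delta_0)$, we have $n^*(\mathcal C)=2^{\Theta(S)}$ and $n^*(\mathcal F)\le S^{O(1)}$.*

## 6. Conclusions

**Summary.** Polynomial guarantees for feasible cost recovery do not extend from experts that are optimal among all policies to experts that are optimal among deterministic ones. For the general set, $1/\varepsilon$ moves into the exponent. For the minimal set, the sample complexity is exponential at constant accuracy.

**Limitations and Future Work.** Our exponents are tight only for a fixed discount factor. The upper exponent for $\mathcal F$ has a factor $H^2$ that the lower bound lacks. At constant accuracy, we have not determined how the exponent for $\mathcal C$ depends on $A$. Our lower bounds show that a constant fraction of rewards is hard, and Theorem 5.3 uses polynomially small noise. Experts with memory and initial distributions without full support are not covered.

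## References

- Altman, E. *Constrained Markov Decision Processes*. Chapman & Hall, 1999.
- Ball, K. Cube slicing in $\mathbb R^n$. *Proc. Amer. Math. Soc.*, 1986.
- Beier, R. and Vöcking, B. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.
- Bienstock, D. Approximate formulations for 0-1 knapsack sets. *Oper. Res. Lett.*, 2008.
- Bodur, M., Chan, T. C. Y., and Zhu, I. Y. Inverse mixed integer optimization: Polyhedral insights and trust region methods. *INFORMS J. Comput.*, 2022.
- Dolgov, D. and Durfee, E. Stationary deterministic policies for constrained MDPs with multiple rewards, costs, and discount factors. *IJCAI*, 2005.
- Feinberg, E. A. Constrained discounted Markov decision processes and Hamiltonian cycles. *Math. Oper. Res.*, 2000.
- Gallager, R. G. *Low-Density Parity-Check Codes*. MIT Press, 1963.
- Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
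- Karmarkar, N., Karp, R. M., Lueker, G. S., and Odlyzko, A. M. Probabilistic analysis of optimum partitioning. *J. Appl. Probab.*, 1986.
- Lindner, D., Krause, A., and Ramponi, G. Active exploration for inverse reinforcement learning. *NeurIPS*, 2022.
- Malik, S., Anwar, U., Aghasi, A., and Ahmed, A. Inverse constrained reinforcement learning. *ICML*, 2021.
- McMahan, J. Deterministic policies for constrained reinforcement learning in polynomial time. arXiv:2405.14183, 2024.
- Metelli, A. M., Ramponi, G., Concetti, A., and Restelli, M. Provably efficient learning of transferable rewards. *ICML*, 2021.
- Metelli, A. M., Lazzati, F., and Restelli, M. Towards theoretical understanding of inverse reinforcement learning. *ICML*, 2023.
- Poiani, R., Curti, G., Metelli, A. M., and Restelli, M. Inverse reinforcement learning with sub-optimal experts. arXiv:2401.03857, 2024.
- Scobee, D. R. R. and Sastry, S. S. Maximum likelihood constraint inference for inverse reinforcement learning. *ICLR*, 2020.
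- Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S., and Weinberger, M. Inequalities for the $L_1$ deviation of the empirical distribution. HP Labs technical report, 2003.
- Yue, B., Li, J., and Liu, G. Provably efficient exploration in inverse constrained reinforcement learning. *ICML*, 2025. arXiv:2409.15963.

## Appendix A. Proofs of the Theoretical Results

### A.1 Proof of Lemma 4.2

The formula for $\mathcal F_P$ says that the expert is safe and every better deterministic policy is unsafe. This restates the definition.

Let $c\in\mathcal F_P$ and $(s,a)\in\mathcal I_P$. By (1), the policy whose only switch is $(s,a)$ belongs to $\mathcal B_P$. It therefore costs more than $\pi^E$, and (1) gives $A^c(s,a)>0$. Hence $\mathcal Q_c\supseteq\mathcal I_P$.

The cost $c^\circ=\beta+(1-\beta)\mathbf 1_{\mathcal I_P}$ has $V^{c^\circ}\equiv b$ and $A^{c^\circ}=(1-\beta)\mathbf 1_{\mathcal I_P}$. By (1), every policy in $\mathcal B_P$ uses a pair in $\mathcal I_P$, so $c^\circ\in\mathcal F_P$. The minimizers are thus exactly the feasible costs with $\mathcal Q_c=\mathcal I_P$. ∎

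### A.2 Proof of Lemma 4.5

Write $m=m(\pi)$ and $d^E=d^{\pi^E}$. Applying (1) to $f(s,a)=\mathbf 1\{d^\pi(s)>d^E(s)\}$ gives $\sum_s(d^\pi(s)-d^E(s))_+\le Hm$. Both occupancies have total mass $H$, so $\|d^\pi-d^E\|_1\le2Hm$.

Put $h=\alpha m/(3H)$ and $L=\{s:d^E(s)\le2h\}$. Let $K$ consist of:

- the states with $|d^\pi(s)-d^E(s)|>h$;
- the states where $\pi$ switches and $d^\pi(s)>h$;
- one arbitrary state where $\pi$ switches.

Then $|K|\le(2H+1)m/h+1\le10H^2/\alpha$, so $|K|\le k$.

If $s\notin K\cup L$, then $d^\pi(s)\ge d^E(s)-h>h$, so $\pi$ does not switch at $s$. Thus $\pi$ lies in the $k$-face $\Phi$ specified by $K$, the actions of $\pi$ on $K$, and $L$. Moreover, $d^\pi(s)\le3h$ on $L\setminus K$.

Let $\pi^*$ maximize $G$ over $\Phi$. Since $G(\pi^*)\ge G(\pi)>-\Delta_k$, the definition of $\Delta_k$ forces $G(\pi^*)\ge\Delta_k$. Hence $J^r(\pi^*)-J^r(\pi)>\Delta_k/2$. By (1), some state $s$ has
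$$A^{r,\pi}(s,\pi^*(s))>\Delta_k/(2H).$$
The two policies differ at $s$, so $s\in L\setminus K$.

Let $\pi'$ follow $\pi^*$ at $s$ and $\pi$ elsewhere. By (1), $G(\pi')-G(\pi)\ge\mu\Delta_k/(2H)$. Using (1) with the two policies exchanged,
$$|J^c(\pi)-J^c(\pi')|=d^\pi(s)\,|A^{c,\pi'}(s,\pi(s))|\le3hH=\alpha m.\qquad∎$$

### A.3 Proof of Lemma 4.6

Put $\alpha=\varepsilon/6$. Let $(P_1,P_2)$ be $(P,\widehat P)$ in either order, and let $c\in\mathcal T_{P_1}$. We will construct a function $\tilde c$ that meets the conditions for $\mathcal T_{P_2}$, except possibly the range $[0,1]$, and that satisfies
$$\|\tilde c-c\|_\infty\le2\alpha,\qquad -4\alpha\beta\le\tilde c\le1+2\alpha.\tag{4}$$

This suffices. Define $c'=\beta+(\tilde c-\beta)/(1+4\alpha)$. Since $\beta\le1/2$, the function $c'$ takes values in $[0,1]$. The rescaling multiplies $A^{\tilde c}$ and every $J^{\tilde c}(\pi)-b$ by a positive constant, so $c'\in\mathcal T_{P_2}$. Finally, $|c'-\tilde c|=4\alpha|c'-\beta|\le4\alpha$, so $\|c'-c\|_\infty\le\varepsilon$.

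**Case one: $\mathcal T=\mathcal F$.** Set
$$\tilde c=c+2\alpha\mathbf 1_{\rm switches}-\xi/H.$$
The bound on $\xi$ gives (4). By (2), $J^{\tilde c}_{P_2}(\pi^E)\le b$.

Let $\pi\in\mathcal B_{P_2}$. Then $G_P(\pi)>-2\xi>-\Delta_k$. If $G_P(\pi)\ge\Delta_k/2$, put $\pi'=\pi$. Otherwise take $\pi'$ from Lemma 4.5, applied in $P$. In both cases $G_P(\pi')>2\xi$, because $\xi<\mu\Delta_k/(8H)$. Hence $\pi'\in\mathcal B_{P_1}$ and $J^c_{P_1}(\pi')>b$.

Apply (2) to $c$ and to the indicator of the switches. This gives
$$J^c_{P_2}(\pi)\ge J^c_{P_1}(\pi')-\xi-\alpha\, m_P(\pi)>b-2\xi-\alpha\, m_{P_2}(\pi).$$
Therefore $J^{\tilde c}_{P_2}(\pi)>b-3\xi+\alpha\, m_{P_2}(\pi)\ge b-3\xi+\alpha\mu\ge b$.

**Case two: $\mathcal T=\mathcal C$.** Every deterministic $\pi\ne\pi^E$ forms an $S$-face by itself, so $|G_P(\pi)|\ge\Delta_S>2\xi$. The two kernels therefore have the same set $\mathcal B$, and hence the same set $\mathcal I$. Let $\mathcal N$ be the set of switches outside $\mathcal I$, and set
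$$\tilde c=c+2\alpha\mathbf 1_{\mathcal I}-2\xi\mathbf 1_{\mathcal N}-\xi/H .$$
Condition (4) holds because $3\xi\le4\alpha\beta$. The expert is safe as before. On $\mathcal N$, (2) gives $A^{\tilde c}_{P_2}=A^c_{P_2}-2\xi\le A^c_{P_1}\le0$. Each $\pi\in\mathcal B$ uses a pair in $\mathcal I$, so
$$J^{\tilde c}_{P_2}(\pi)>(b-\xi)+2\alpha\mu-2\xi H-\xi\ge b .$$

**Case three: $\mathcal T=\mathcal F^{\rm all}$ or $\mathcal C^{\rm all}$.** We use duality for the occupancy linear program (Altman, 1999). A safe expert is optimal among all safe policies exactly when, for some $\lambda\ge0$, it maximizes $J^{r-\lambda c}$ and $\lambda(J^c(\pi^E)-b)=0$. Since $\mu>0$, the conditions for feasibility read
$$J^c(\pi^E)\le b,\qquad\lambda(J^c(\pi^E)-b)=0,\qquad A^r\le\lambda A^c.\tag{5}$$
The cost $c^\circ$ from A.1 satisfies them for large $\lambda$, so both sets are nonempty.

A policy with one switch forms a $1$-face. By (1), $|A^r_P|\ge\Delta_1/H$ on switches. Let $\rho=A^r_{P_2}/A^r_{P_1}$ on switches and $\rho=1$ elsewhere. By (2), $|\rho-1|\le4\xi H/\Delta_1<1$. For $c\in\mathcal F^{\rm all}_{P_1}$, set
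$$\tilde c(s,a)=\rho(s,a)A^c_{P_1}(s,a)+V^c_{P_1}(s)-\gamma(P_2V^c_{P_1})(s,a).$$
Then $V^{\tilde c}_{P_2}=V^c_{P_1}$ and $A^{\tilde c}_{P_2}=\rho A^c_{P_1}$. Thus (5) and the set $\mathcal Q_c$ are preserved. Also $\|\tilde c-c\|_\infty\le4\xi H^2/\Delta_1+\xi/H\le4\alpha\beta$, which gives (4).

The construction works in both directions, so the minimum of $|\mathcal Q_c|$ is the same for both kernels. Minimal costs are therefore mapped to minimal costs. ∎

### A.4 Proof of Lemma 4.7

Let $\Delta$ be the claimed bound and $p=\delta/(4SA)$. Let $q_{s,a}$ be a $p$-quantile of $r(s,a)$. With probability at least $1-\delta/4$, every reward is at least its quantile.

Fix a safe deterministic policy $\pi_0$, and let $\mathcal E$ be the event that it is the unique expert. Fix a $k$-face $\Phi$ defined relative to $\pi_0$; such faces do not depend on $r$. Let $(s,a)$ be one of its specified switches. Condition on all rewards except $y=r(s,a)$.

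The value $J^r(\pi_0)$ does not depend on $y$, and every policy in $\Phi$ uses $(s,a)$. Hence $\Gamma(y)=\max_{\pi\in\Phi}J^r(\pi)-J^r(\pi_0)$ increases with slope at least $\mu$. The event $|\Gamma(y)|<\Delta$ thus has conditional probability at most $2\phi\Delta/\mu$.

Decreasing $y$ preserves $\mathcal E$. So if $\mathcal E$ holds for some $y\ge q_{s,a}$, its conditional probability is at least $p$. Integrating over the other rewards gives
$$\Pr\big(\mathcal E,\ y\ge q_{s,a},\ |\Gamma(y)|<\Delta\big)\le\frac{2\phi\Delta}{\mu p}\Pr(\mathcal E).$$
Sum over the faces and then over $\pi_0$. The events $\mathcal E$ are disjoint, so
$$\Pr(\Delta_k<\Delta)\le\frac\delta4+\frac{2\phi\Delta N_k}{\mu p}=\frac\delta2.\qquad∎$$

### A.5 Proof of Theorem 5.1

Let $\Delta\le 1$ be the bound in Lemma 4.7, and set $\xi=\varepsilon\min\{\mu,b\}\Delta/(100H^3)$. An empirical distribution on $S$ points, built from $n_0$ samples, has $\ell_1$ error above $x$ with probability at most $2^Se^{-n_0x^2/2}$ (Weissman et al., 2003). Take
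$$n_0=\big\lceil2H^4(S+\log(2SA/\delta))/\xi^2\big\rceil$$
samples per pair. Then $\|P-\widehat P\|\le\xi/H^2$ with probability at least $1-\delta/2$. Lemmas 4.6 and 4.7 give correctness, and $n=SAn_0$ has the stated order. ∎

### A.6 Common Setup for the Lower Bounds

Both constructions have actions $0,\dots,A-1$ and budget $b=H/2$. The true cost is $1/2$ for action $0$ and $1$ for every other action. The only safe policy always plays $0$, so this policy is the expert for every reward and kernel.

There are three special states $o,u,v$. The states $u$ and $v$ are absorbing. Every action at $o$ leads to $u$ with probability $\theta\in[1/6,5/6]$ and to $v$ otherwise. Nothing else depends on $\theta$. We write $\mathcal T_\theta$ for the target.

The initial distribution is proportional to weights $w(s)$. We use the rescaled occupancy
$$W^\pi(s)=(1-\gamma)\,d^\pi(s)\sum_{s'}w(s').$$
By (1), $G(\pi)$ is a positive multiple of the *rescaled gain* $\sum_sW^\pi(s)A^r(s,\pi(s))$.

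Lemma 4.2 and (1) give two criteria.

**(M)** Let $c=\frac12+\psi$, where $|\psi|\le\frac12$, $\psi(\cdot,0)=0$, and $\psi\le0$ outside $\mathcal I$. Then $V^c\equiv b$ and $A^c=\psi$. Hence $c\in\mathcal C_\theta$ provided that $\sum_sW^\pi(s)\psi(s,\pi(s))>0$ for all $\pi\in\mathcal B_\theta$.

**(N)** If $c'\in\mathcal F_\theta$ and $\pi\in\mathcal B_\theta$, then $\sum_sW^\pi(s)A^{c'}(s,\pi(s))>0$.

**Lemma A.1** (Dense Jumps). *Let $z,z'$ be uniform on a finite set, independently of each other and of $r$. Let $\tau_z$ be a real function of $z$ and $r$. Let $\Lambda\subseteq[1/6,5/6]$ be a left-open, right-closed interval, and let $N$ be a positive integer. Suppose that:*

- *(a) $\operatorname{dist}(\mathcal T_\theta,\mathcal T_{\theta'})>2\varepsilon$ whenever $1/6\le\theta<\tau_z\le\theta'\le5/6$;*
- *(b) $\Pr(\tau_z\in\Lambda)\ge1/2$;*
- *(c) $\Pr(|\tau_z-\tau_{z'}|<|\Lambda|/N)\le R/N$.*

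*Then every $(\varepsilon,\delta,n)$-correct algorithm with $\delta<1/(16R)$ has $n>N^2/15$.*

*Proof.* Divide $\Lambda$ into $N$ equal cells $(\theta_{i-1},\theta_i]$. Let $p_i$ be the conditional probability, given $r$, that $\tau_z$ lies in cell $i$. Conditions (b) and (c) give $\sum_i\mathbb Ep_i\ge1/2$ and $\sum_i\mathbb Ep_i^2\le R/N$. By Cauchy–Schwarz,
$$\sum_i\Pr(p_i>0)\ge\frac{(\sum_i\mathbb Ep_i)^2}{\sum_i\mathbb Ep_i^2}\ge\frac N{4R}.$$
So some fixed cell $(\theta,\theta']$ contains at least one $\tau_z$ with probability at least $1/(4R)$ over $r$.

Fix such an $r$. By (a), no output is accurate for both $\theta$ and $\theta'$. Each query contributes KL divergence at most
$$\frac{(\theta-\theta')^2}{\theta'(1-\theta')}\le\frac{7.2}{N^2}.$$
If $n\le N^2/15$, the chain rule and Pinsker's inequality bound the total variation distance between the two transcripts by $1/2$. The two conditional failure probabilities then sum to at least $1/2$. Averaging over $r$, one of the two instances has failure probability at least $1/(16R)$. ∎

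### A.7 Proof of Theorem 5.2

**Construction.** Let $q=\lfloor(S-3)/(2k)\rfloor$. Besides $o,u,v$, take $2k$ groups of $q$ *item* states, and pad to $S$ states. Every state except $o$ is absorbing under all actions. Set $w(o)=3k/\gamma$ and $w=1$ elsewhere, so that $\mu_0\ge1/(4S)$.

Transitions do not depend on actions, so $A^f(s,a)=f(s,a)-f(s,0)$ for every $f$. For every policy, $W=1$ on items and $W(u)=1+3k\theta$.

At an item, the reward is uniform on $[0,0.1]$ for action $0$ and uniform on $[0.9,1]$ for the other actions. At all other states, the two ranges are exchanged. Thus $\phi=10$. Item switches have reward advantage in $[0.8,1]$, and all other switches have reward advantage in $[-1,-0.8]$. Put $g=-A^r(u,1)$.

An index $z$ consists of one switch from each group and an integer $j\in\{k+1,\dots,2k\}$. The policy $\pi_z$ uses the chosen switches in the first $j$ groups, plays action $1$ at $u$, and plays $0$ elsewhere.

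Let $X_z$ be the sum of the $j$ item advantages. The rescaled gain of $\pi_z$ is $X_z-g(1+3k\theta)$. Hence $\pi_z\in\mathcal B_\theta$ exactly when
$$\theta<\tau_z:=\frac{X_z/g-1}{3k}.$$
We apply Lemma A.1 with $\Lambda=(1/6,5/6]$ and $N=(q(A-1))^k$.

**Condition (a).** Let $\theta<\tau_z\le\theta'$. Define $c=\frac12+\psi$ by
$$\psi=\begin{cases}1/(160k)&\text{on the item switches used by }\pi_z,\\ 1/2&\text{on all other item switches},\\ -1/(8k)&\text{at }(u,1),\\ 0&\text{elsewhere.}\end{cases}$$

We first check (M) at $\theta'$. Any $\pi\in\mathcal B_{\theta'}$ uses an item switch. If $\pi(u)\ne1$, the sum in (M) is therefore positive.

Suppose that $\pi(u)=1$. If all item switches of $\pi$ were used by $\pi_z$, we would have $G(\pi)\le G(\pi_z)\le0$. So $\pi$ uses another item switch, and the sum is at least
$$\frac12-\frac{1+2.5k}{8k}>0.$$
Thus $c\in\mathcal C_{\theta'}\subseteq\mathcal F_{\theta'}$.

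Now suppose that $c'\in\mathcal F_\theta$ and $\|c'-c\|_\infty\le1/(100k)$. Then $|A^{c'}-\psi|\le1/(50k)$. Apply (N) to $\pi_z\in\mathcal B_\theta$. Since $W(u)>k/2$,
$$0<2k\Big(\frac1{160k}+\frac1{50k}\Big)-\frac k2\Big(\frac1{8k}-\frac1{50k}\Big)=0,$$
a contradiction. So $c$ is at distance at least $1/(100k)>2\varepsilon$ from $\mathcal F_\theta\supseteq\mathcal C_\theta$. This proves (a) for both targets.

**Condition (b).** We have $0.8(k+1)\le X_z/g\le2.5k$. Hence $\tau_z\in\Lambda$ always.

**Condition (c).** With probability $1/N$, the indices $z$ and $z'$ choose the same switches in the first $k$ groups. Otherwise, let $y$ be the reward of the switch chosen by $z'$ in the first group where they differ. It enters $X_{z'}$ with coefficient one, and it enters neither $X_z$ nor $g$.

Condition on everything except $y$ and the integer $j'$ of $z'$. For each $j'$, the variable $X_{z'}$ is uniform on an interval of length $0.1$. Increasing $j'$ by one shifts this interval by at least $0.8$. The $k$ intervals are therefore disjoint, and $X_{z'}$ has conditional density at most $10/k$.

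The event in (c) implies $|X_z-X_{z'}|<3k|\Lambda|/N=2k/N$. This has conditional probability at most $40/N$. So (c) holds with $R=41$.

Since $10^{-3}<1/(16\cdot41)$, Lemma A.1 proves the theorem. ∎

### A.8 Proof of Theorem 5.3

We use two published results.

- **Gallager (1963).** There is $\kappa\in(0,1)$ such that, for every sufficiently large multiple $\ell$ of $6$, some linear code $Z\subseteq\{0,1\}^\ell$ has minimum distance at least $\kappa\ell$ and is defined by $\ell/2$ parity checks on six bits each. In particular, $|Z|\ge2^{\ell/2}$.
- **Ball (1986).** Every hyperplane section of the unit cube has volume at most $\sqrt2$. Hence a sum of $j$ independent uniform variables on intervals of length $x$ has density at most $\sqrt2/(x\sqrt j)$.

**Construction.** Let $\ell$ be the largest multiple of $6$ with $19\ell+3\le S$. A *test* is a partial assignment of one of two kinds. A *bit test* assigns a value to one bit. A *check test* assigns the six bits of a check so that the check is satisfied. There are $T=2\ell+16\ell=18\ell$ tests.

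A string *passes* a test if it agrees with the assignment. Put $M=3\ell/2$. A string passes exactly one test per bit and at most one test per check. It therefore passes at most $M$ tests, with equality exactly when it is a codeword.

The states are $o,u,v$, one absorbing state for each test, *bit states* $y_1,\dots,y_\ell$, and absorbing padding states. Action $a$ at $y_i$ leads with probability $1/T$ to each test that assigns $1-a$ to bit $i$. The remaining probability goes to $v$.

Set $w(y_i)=6\ell T$, $w(o)=2$, $w(u)=M-\frac12$, and $w=1$ elsewhere. The weights sum to $108\ell^3+O(\ell)\le S^3$.

The actions of a policy $\pi$ at the bit states form a string $z(\pi)$. Since $\gamma=1/2$,
$$W^\pi(y_i)=54\ell^2,\qquad W^\pi(u)=M-\tfrac12+\theta\in[M-\tfrac13,M+\tfrac13].$$
For a test $t$, we have $W^\pi(t)=1$ if $z(\pi)$ passes $t$, and $W^\pi(t)\ge3\ell$ otherwise.

**Rewards.** Let $\sigma=1/(20\ell)$ and $\iota=\ell^{-6}$. For a bit test $t$, let $r(t,1)$ be uniform on $[\frac34-\sigma,\frac34+\sigma]$. Every other reward is uniform on $[x,x+\iota]$, where:

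- $x=\frac34$ for $(u,0)$ and for action $1$ at check tests;
- $x=\frac14$ for $(u,1)$ and for $(s,0)$ with $s\ne u$;
- $x=\frac14-3\iota$ for all remaining pairs.

All densities are at most $S^6$.

Outside the bit states, $A^f(s,1)=f(s,1)-f(s,0)$ for every $f$. On the tests and at $v$, the value $V^r$ lies in $[\frac12,\frac12+2\iota]$. This gives $A^r(y_i,1)\in[-5\iota,-\iota]$. Thus $\mathcal I$ consists exactly of the switches at tests, and all other switches have negative reward advantage. None of these advantages depends on $\theta$.

For $z\in Z$, let $\pi_z$ play $z$ at the bit states. Let it play action $1$ at $u$ and at the $M$ tests passed by $z$, and action $0$ elsewhere. Its rescaled gain is $X_z-g(M-\frac12+\theta)$, where
$$g=-A^r(u,1)=\tfrac12+O(\iota),$$
$$X_z=\sum_{t\text{ passed by }z}A^r(t,1)+54\ell^2\sum_{i:z_i=1}A^r(y_i,1)=\frac M2+Y_z+O(\ell^{-3}).$$
Here $Y_z$ is the sum of $r(t,1)-\frac34$ over the $\ell$ bit tests passed by $z$. All $O(\cdot)$ bounds are uniform in $r$ and $z$. Hence $\pi_z\in\mathcal B_\theta$ exactly when
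$$\theta<\tau_z:=X_z/g-M+\tfrac12=\tfrac12+2Y_z+O(\ell^{-3}).$$
We apply Lemma A.1 with $N=|Z|$ and $\Lambda=(\frac12-3\sigma\sqrt\ell,\ \frac12+3\sigma\sqrt\ell\,]$.

**Condition (a).** Let $\theta<\tau_z\le\theta'$. Put $\lambda=\frac14+\frac\kappa{12}\le\frac13$, so that $\lambda M=\frac M4+\frac{\kappa\ell}8$. Define $c=\frac12+\psi$ by
$$\psi=\begin{cases}1/4&\text{at }(t,1)\text{ if }z\text{ passes the test }t,\\ 1/2&\text{at }(t,1)\text{ if }z\text{ fails the test }t,\\ -\lambda&\text{at }(u,1),\\0&\text{elsewhere.}\end{cases}$$

We check (M) at $\theta'$. Let $\pi\in\mathcal B_{\theta'}$, and let $U$ be the set of tests at which it switches. This set is nonempty. If $\pi(u)=0$, the sum in (M) is positive. For $\pi(u)=1$ there are three cases.

1. *The string $z(\pi)$ fails a test in $U$.* The sum is at least $\frac{3\ell}4-\frac13(M+\frac13)=\frac\ell4-\frac19>0$.

2. *The string passes every test in $U$, and $|U|\le M-1$.* The rescaled gain of $\pi$ is at most
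$$\frac{M-1}2+\ell\sigma-\frac{M-1/3}2+O(\ell\iota)=-\frac13+\frac1{20}+O(\ell\iota)<0 .$$
This contradicts $\pi\in\mathcal B_{\theta'}$.

3. *The string passes every test in $U$, and $|U|=M$.* Then $z(\pi)$ is a codeword, and $U$ contains all the tests that it passes. If $z(\pi)=z$, then $G(\pi)\le G(\pi_z)\le0$, which is impossible. So $z(\pi)\neq z$, and $z$ fails at least $\kappa\ell$ bit tests in $U$. For large $\ell$, the sum is at least
$$\frac M4+\frac{\kappa\ell}4-\lambda\Big(M+\frac13\Big)\ge\frac{\kappa\ell}8-\frac19>0 .$$

Thus $c\in\mathcal C_{\theta'}$.

Now let $c'\in\mathcal C_\theta$ and $D=\|c'-c\|_\infty$. By minimality and Lemma 4.2, $A^{c'}(y_i,1)\le0$ for every $i$. At the tests and at $u$, we have $|A^{c'}-\psi|\le2D$. Apply (N) to $\pi_z$ and drop the nonpositive terms from the bit states:
$$0<M\Big(\frac14+2D\Big)+W^{\pi_z}(u)(2D-\lambda)\le-\frac{\kappa\ell}8+\frac19+(6\ell+1)D .$$
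For large $\ell$, this gives $D>\kappa/50$. So (a) holds with $\varepsilon_0=\kappa/101$.

**Condition (b).** The variable $Y_z$ has mean zero and variance $\ell\sigma^2/3$. By Chebyshev's inequality, $|Y_z|<\sigma\sqrt\ell$ with probability at least $2/3$. For large $\ell$, this implies $\tau_z\in\Lambda$.

**Condition (c).** We have $z=z'$ with probability $1/N$. Otherwise, at least $\kappa\ell$ bit tests are passed by $z$ and failed by $z'$. Their rewards $r(t,1)$ enter $X_z$ with coefficient one, and they enter neither $X_{z'}$ nor $g$.

Condition on all other rewards. By Ball's theorem, $X_z$ has density at most $1/(\sigma\sqrt{\kappa\ell})$. Since $g\le1$, the event in (c) has conditional probability at most
$$\frac{2|\Lambda|}{N\sigma\sqrt{\kappa\ell}}=\frac{12}{N\sqrt\kappa}.$$
So (c) holds with $R=1+12/\sqrt\kappa$.

Take $\delta_0=1/(17R)$. Lemma A.1 gives $n>2^\ell/15\ge2^{S/20}$ for large $S$. ∎

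### A.9 Proof of Corollary 5.4

For the upper bound in part 1, note that $k\le k(\mathcal F)\le60H^2k$. The prefactor in Theorem 5.1 has logarithm $O(\log(SA/\varepsilon))$. In the stated range of $\varepsilon$, this is $O(k\log(eSA/k))$.

For the lower bound, apply Theorem 5.2 with
$$k'=\min\{\lfloor1/(250\varepsilon)\rfloor,\lfloor(S-3)/4\rfloor\}\in[k/500,\,k].$$
The base of the power is at least $\max\{2,SA/(11k)\}$. Its logarithm is $\Omega(\log(eSA/k))$.

Part 2 follows from Theorems 5.1 and 5.3, since $k(\mathcal C)=S$ and $k(\mathcal F)\le240/\varepsilon_0$. ∎
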